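# Hypercontractivity of nested sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter's ideal nested sampling estimator $\widehat m$ of the mean $m$ of a non-negative random variable $X$ can have a finite variance when $X$ does not. We determine how far this gain of integrability goes. With $N$ particles and $q,r\ge1$, the inequality $\|\widehat m\|_q\le\|X\|_r$ holds for all $X$ if and only if $q-1\le N(r-1)$. This is Nelson's hypercontractivity condition for the correlation $1/\sqrt N$. The inequality has a reverse form, and it extends to randomly truncated estimators and to adaptively chosen numbers of particles. It gives $\mathrm E|\widehat m-m|\le m\sqrt{2H/N}$ for every likelihood, where $H$ is Skilling's information. We also bound each integer moment of $\widehat m/m$ by the corresponding moment for a single rare event, whose negative log-probability is a Rényi information plus the optimal constant $\log2-1/2$. Finally, we characterise the laws for which a given moment of $\widehat m$ is finite, and we find the worst-case tail of $\widehat m$ when $X$ is only integrable.

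## 1 Introduction

Nested sampling (Skilling 2006) computes a Bayesian evidence, that is, the mean $m=\mathrm E[X]$ of the likelihood $X$ of a parameter drawn from the prior. It keeps $N$ particles and repeatedly replaces the lowest one by a draw conditioned to exceed it. Let $X_1\le X_2\le\cdots$ be the discarded values. Walter (2017) connected this procedure with the Last Particle Algorithm for rare events (Guyader et al. 2011), and showed that
$$\widehat m=\sum_{n\ge1}\frac1N\Big(1-\frac1N\Big)^{n-1}X_n \tag{1}$$
is unbiased. Using the method of McLeish (2011) and Rhee and Glynn (2015), he also built an unbiased version $\widehat Z$ with finitely many terms. His Proposition 3 states that
$$\operatorname{var}[\widehat m]\le\frac{2}{1+1/N}\,\|X\|_{1+1/N}^2. \tag{2}$$
Thus $\widehat m$ can have more moments than $X$, which never happens for an average of independent copies of $X$. However, (2) concerns only the second moment, and its right-hand side tends to $2m^2$ as $N\to\infty$.

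The size of the error is usually discussed in other terms. Skilling (2006) proposed the heuristic value $\sqrt{H/N}$ for the relative error, where $H=\mathrm E[(X/m)\log(X/m)]$. Convergence was studied by Skilling (2009), and Chopin and Robert (2010) proved a central limit theorem under smoothness assumptions. Keeton (2011) gave a moment-based error estimate. Fowlie et al. (2022) showed that its leading terms agree with Skilling's, with bounds on the corrections that are not uniform in the likelihood. We know of no earlier sharp bound on the higher moments of (1), at fixed $N$, in terms of those of $X$.

In this paper we regard $X\mapsto\widehat m$ as a smoothing operation and ask how much it smooths. We obtain four answers.

1. It is a contraction from $L^r$ to $L^q$ exactly when $q-1\le N(r-1)$.
2. It remains bounded down to $r=q/\{N(1-(1-1/N)^q)\}$, and no further. At this endpoint we find the best constant for $q=2$, and a comparison with rare event estimation for every integer $q$.
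3. Each moment of $\widehat m$ of order $q>1$ is equivalent to an explicit tail integral of $X$.
4. For $X$ only in $L^1$, the estimator improves on Markov's inequality by a factor whose exact asymptotics we compute.

The first two answers turn Skilling's heuristic into inequalities valid at every $N$.

Hypercontractivity goes back to Bonami (1970), Nelson (1973) and Gross (1975), and its reverse form to Borell (1982). We borrow from this theory the idea of reducing to a two-point inequality. The closest result in spirit is that of Nourdin et al. (2019): the Ornstein–Uhlenbeck semigroup of a Poisson process is hypercontractive on non-increasing functionals. Monotonicity is essential here too, but the operator is different and their theorem is not used.

The estimator (1) is also an exponential functional of an additive process. The two moment identities we use for it are known in that setting (Epifani et al. 2003; Salminen and Vostrikova 2018). The fourth answer is an analogue of the $L^1$ phenomenon conjectured by Talagrand (1989) and proved in Gaussian space by Eldan and Lee (2018) and Lehec (2016).

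Like Walter, we assume exact conditional sampling throughout. For implementations with Markov chain moves, see Salomone et al. (2018).

Section 2 puts the estimators in a common form. Section 3 treats hypercontractivity, Section 4 the comparison with rare events, and Section 5 heavy tails. Section 6 works out two examples. Proofs are in the Appendix.

## 2 Ideal and randomised estimators

Let $X\ge0$ have mean $m\in(0,\infty)$, and put $p_x=\mathrm P[X>x]$. For real $q\neq0$ we write $\|X\|_q=\mathrm E[X^q]^{1/q}$, and $\|X\|_0=\exp\mathrm E[\log X]$. For $r>0$ define
$$H_r=\frac1{r-1}\log\mathrm E[(X/m)^r],\qquad H_1=H,\qquad\text{so that}\qquad \|X\|_r=m\,e^{(1-1/r)H_r}.$$
When $X$ is a likelihood, $H_r$ is the Rényi divergence of the posterior from the prior. It is non-negative and non-decreasing in $r$.

### 2.1 Definition

Let $f(t)=\inf\{x\ge0:p_x\le e^{-t}\}$. This function is non-decreasing, and $X$ has the law of $f(E)$ with $E$ standard exponential. The discarded values are $X_n=f(T_n)$, where $(T_n)$ is a Poisson process with rate $N$ (Walter 2017, Section 2). The next definition allows the number of particles to vary and the weights to be random.

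**Definition 1 (Shrinkage scheme).** A *scheme* is a sequence $(T_n,V_n)_{n\ge1}$ adapted to a filtration $(\mathcal F_n)_{n\ge0}$, together with $\mathcal F_{n-1}$-measurable numbers $N_n\ge1$, bounded by a common constant. We set $T_0=0$ and require that, given $\mathcal F_{n-1}$:

- $T_n-T_{n-1}$ is exponential with rate $N_n$;
- $V_n\in[0,1]$ is independent of $T_n$ and has mean $1/N_n$.

With $X_n=f(T_n)$ and $P_n=\prod_{i\le n}(1-V_i)$, the associated estimator is
$$Y=\sum_{n\ge1}P_{n-1}V_nX_n.$$
The scheme has *index at least $\gamma$* if $N_n\mathrm E[V_n^2\mid\mathcal F_{n-1}]\le1/\gamma$ for all $n$. It is *homogeneous* if $N_n=N$ is constant and the conditional law of $V_n$ is that of a fixed variable $V$. Its *index* is then $\gamma=1/(N\mathrm E[V^2])$.

Since the $N_n$ are bounded, $\mathrm E[P_n]\to0$. Hence the weights $P_{n-1}V_n$ sum to one almost surely. There are three main cases.

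*Ideal estimator.* Taking $N_n=N\ge2$ and $V_n=1/N$ gives $\widehat m$, with index $N$. We write $\theta=1-1/N$.

*Randomised estimator.* Let $S$ be an independent integer with $\mathrm P[S\ge n]=e^{-\beta n}$, where $\theta e^\beta\le1$, and let $X_0=0$. Walter's estimator is
$$\widehat Z=\sum_{n=0}^{S}(X_{n+1}-X_n)\,\theta^ne^{\beta n}.$$
It is the homogeneous scheme in which $1-V=\theta e^\beta$ with probability $e^{-\beta}$, and $1-V=0$ otherwise. Its index is $N/\{1+(e^\beta-1)(N-1)^2\}$, the quantity denoted $\gamma(\beta,N)$ in his Proposition 6. His choice $e^\beta=N^2/(N^2-1)$ gives $\gamma=(N+1)/2$ and uses $N^2+N-1$ samples on average.

*Varying population.* Take $V_n=1/N_n$, where $N_n$ is chosen from the values already discarded. The index is at least any deterministic lower bound on the $N_n$. For instance, replacing $k$ particles at a time (Bréhier et al. 2015) makes $N_n$ cycle through $N,\dots,N-k+1$, so the index is at least $N-k+1$. Rules that go back and insert particles at earlier levels, as in Higson et al. (2019), are not covered.

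**Remark 1.** We allow $X$ to have atoms, with ties broken by auxiliary uniform labels. The optimality statements below remain true among continuous laws. Indeed, replacing $f(t)$ by $f(t)+\varepsilon(1-e^{-t})$ removes the atoms and changes both $X$ and $Y$ by at most $\varepsilon$.

### 2.2 Integral representation

Summing the weights of the values above $x$ gives
$$Y=\int_0^\infty\widehat p_x\,dx,\qquad\widehat p_x=\prod_{n:\,X_n\le x}(1-V_n). \tag{3}$$
For $x\le y$, let $\widehat p_{x,y}$ be the same product taken over $x<X_n\le y$.

In a homogeneous scheme, $(T_n,V_n)$ is a marked Poisson process, and $X_n\le x$ if and only if $T_n\le-\log p_x$. Products over disjoint ranges are therefore independent. For $s>0$ and $p_x>0$,
$$\mathrm E[\widehat p_x^{\,s}]=p_x^{\kappa(s)},\qquad\mathrm E[\widehat p_{x,y}^{\,s}]=(p_y/p_x)^{\kappa(s)},\qquad\kappa(s)=N\big(1-\mathrm E[(1-V)^s]\big). \tag{4}$$
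We set $\kappa(0)=0$. The function $\kappa$ is non-decreasing, $\kappa(s)/s$ is strictly decreasing, $\kappa(1)=1$ and $\kappa(2)=2-1/\gamma$. Define
$$r(q)=q/\kappa(q).$$
For the ideal estimator, $\kappa(q)=N(1-\theta^q)$ and $\widehat p_x$ is the last particle estimator of $p_x$.

## 3 Hypercontractivity

### 3.1 Norm inequalities

**Proposition 1 (Hypercontractivity).** *Every scheme is unbiased. Let $\gamma\ge1$.*

*(i) If the scheme has index at least $\gamma$, then*
$$\|Y\|_q\le\|X\|_r\qquad\text{whenever } q,r\ge1\text{ and }q-1\le\gamma(r-1).$$

*(ii) If $V_n\le1/\gamma$ for all $n$, then*
$$\|Y\|_q\ge\|X\|_r\qquad\text{whenever } q,r\le1\text{ and }1-q\le\gamma(1-r).$$

*(iii) For a homogeneous scheme with index $\gamma$, each inequality fails for some bounded $X$ if the corresponding relation between $q$ and $r$ fails.*

All three parts apply to $\widehat m$ with $\gamma=N$. Parts (i) and (iii) apply to $\widehat Z$, so Walter's $\gamma(\beta,N)$ is its exact hypercontractivity ratio. For $q=2$, inequality (2) improves to
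$$\operatorname{var}[\widehat m]\le\|X\|_{1+1/N}^2-m^2. \tag{5}$$
This bound is $O(1/N)$ as soon as $X$ has a moment of order greater than one.

### 3.2 Error bounds

Differentiating Proposition 1 at $q=r=1$ brings in Skilling's information.

**Corollary 1 (Mean absolute error).** *For every scheme with index at least $\gamma$,*
$$\mathrm E\Big[\frac Ym\log\frac Ym\Big]\le\frac H\gamma,\qquad\mathrm E\Big|\frac Ym-1\Big|\le\sqrt{\frac{2H}\gamma}.$$

No smoothness or boundedness of the likelihood is needed, and the variance of $Y$ may be infinite. Other choices of $q$ give exponential bounds.

**Corollary 2 (Deviations).** *Let $X$ be non-constant.*

*(i) If $H_s<\infty$ for some $s>1$, every scheme with index at least $\gamma$ satisfies*
$$\mathrm P[Y\ge me^x]\le\exp\Big(-\frac{\gamma x^2}{4H_s}\Big),\qquad0\le x\le2(s-1)H_s.$$

*(ii) If $H<\infty$, then for every $\ell>0$,*
$$\mathrm P\Big[\log\frac{\widehat m}m\le-\frac{2\sqrt{NH\ell}+H+\ell}{N-1}\Big]\le e^{-\ell}.$$

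### 3.3 Computational cost

With Walter's choice of $\beta$, the estimator $\widehat Z$ reaches index $\gamma$ with $4\gamma^2-2\gamma-1$ samples on average. This quadratic cost is the reason why a single run does not converge at the canonical rate. No unbiased algorithm with the same hypercontractivity can avoid it.

Consider any algorithm that chooses thresholds $x$ sequentially, possibly at random, and receives for each a new draw of $X$ given $X>x$. It stops after an almost surely finite number $\tau$ of draws and returns a value $Z$.

**Proposition 2 (Cost of hypercontractivity).** *Suppose that $\mathrm E[Z]=m$ and $\mathrm E[Z^2]\le\|X\|_{1+1/\gamma}^2$ for every Pareto law $p_x=1\wedge x^{-a}$ with $a>1+1/\gamma$. Then $\mathrm E[\tau]\ge2\gamma^2/45$ when $a=1+3/\gamma$.*

## 4 Comparison with rare event simulation

### 4.1 Moment inequalities

By (4), the last particle estimator $\widehat p$ of a probability $p=e^{-h}$ satisfies
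$$\mathrm E[(\widehat p/p)^q]=e^{(q-\kappa(q))h}.$$
This is the case where $X$ is an indicator, for which $H_r=h$ for all $r$. Up to an additive constant in $h$, indicators are the worst case. Put
$$c_*=\log2-\tfrac12=0.193\ldots$$

**Proposition 3 (Comparison with a rare event).** *For every $N\ge2$ and every integer $q\ge2$,*
$$\mathrm E[(\widehat m/m)^q]\le\exp\big\{(q-\kappa(q))(H_{r(q)}+c_*)\big\}.$$
*Equivalently, $\mathrm E[(\widehat m/m)^q]\le\mathrm E[(\widehat p/p)^q]$ with $-\log p=H_{r(q)}+c_*$. No constant smaller than $c_*$ works for all $N$, even for $q=2$.*

For fixed $q$ and large $N$ we have $r(q)-1\sim(q-1)/(2N)$. This is half the extra integrability required in Proposition 1. For the second moment we can give the best constant at each $N$, for $\widehat Z$ as well as for $\widehat m$.

**Proposition 4 (Optimal second moment bound).** *For a homogeneous scheme with index $\gamma>1$,*
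$$\mathrm E[Y^2]\le\Big(1-\frac1{2\gamma}\Big)2^{1/\gamma}\,\|X\|_{2\gamma/(2\gamma-1)}^2,$$
*and the constant is best possible.*

Proposition 5 below shows that the exponent is also best possible.

### 4.2 Skilling's error estimate

Proposition 3 gives a Gaussian upper tail with a variance of the form proposed by Skilling.

**Corollary 3 (Gaussian tail).** *Let $s>1$ and $h=H_s+c_*<\infty$. For every $N\ge2$,*
$$\mathrm P[\widehat m\ge me^x]\le\exp\Big(-\frac{Nx^2}{2h}\Big),\qquad0\le x\le(s-1)h.$$

The terms of (1) are non-negative, so the same bound holds when the sum is stopped by any rule.

Walter's variance formula can be written
$$\frac{N\operatorname{var}[\widehat m]}{m^2}=\frac2{m^2}\iint_{0<y<x}p_xp_y\,N(p_y^{-1/N}-1)\,dy\,dx. \tag{6}$$
If this is finite for some $N$, then as $N\to\infty$ it decreases to
$$\sigma^2=\frac2{m^2}\iint_{0<y<x}p_xp_y\log\frac1{p_y}\,dy\,dx=\frac1{m^2}\int_0^\infty\mathrm E[(X-f(t))_+]^2\,dt. \tag{7}$$
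We take (7) as the definition of $\sigma^2$ in general.

**Corollary 4 (Asymptotic variance).** *For every $X$,*
$$\sigma^2\le\min\{2H,\;H+c_*\}.$$
*Neither the factor $2$ nor the constant $c_*$ can be reduced.*

So the heuristic $\sigma^2\approx H$ can underestimate $\sigma^2$, but never by more than $\log2-1/2$.

## 5 Application to heavy-tailed random variables

### 5.1 Finiteness of the moments

**Proposition 5 (Exact integrability).** *Consider a homogeneous scheme and a real number $q>1$. There is a constant $C$, depending only on $q$ and the scheme, such that*
$$\int_0^\infty qx^{q-1}p_x^{\kappa(q)}dx\;\le\;\mathrm E[Y^q]\;\le\;C\int_0^\infty qx^{q-1}p_x^{\kappa(q)}dx.$$
*Consequently, for $r\ge1$, the implication $X\in L^r\Rightarrow Y\in L^q$ holds if and only if $r\ge r(q)$.*

In other words, $Y\in L^q$ exactly when $X$ belongs to the Lorentz space $L^{r(q),q}$. In particular,
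$$\operatorname{var}[\widehat m]<\infty\iff\int_0^\infty x\,p_x^{2-1/N}dx<\infty.$$
For $r(q)\le r<1+(q-1)/N$, the map $X\mapsto\widehat m$ is bounded but is not a contraction. There is no such intermediate range in Nelson's Gaussian theorem.

### 5.2 Variables with only a first moment

If $X$ has no moment of order greater than one, Proposition 5 shows that $\widehat m$ has none either. Some smoothing remains.

**Proposition 6 (Worst-case tail).** *For every integrable $X$, every $N\ge2$ and every $\eta>1$,*
$$\mathrm P[\widehat m\ge\eta m]\le\frac5{\eta\sqrt{\log\eta}}.$$
*Moreover, let $\mu=1+(N-1)\log(1-1/N)$. For fixed $N$, as $\eta\to\infty$,*
$$\sup_X\mathrm P[\widehat m\ge\eta m]\sim\frac{c_N}{\eta\sqrt{\log\eta}},\qquad c_N=N\sqrt{\frac{\mu}{2\pi(N-1)}}.$$

The constant $c_N$ tends to $1/(2\sqrt\pi)$ as $N\to\infty$. Classical Monte Carlo gains nothing on Markov's inequality: if $X$ is Bernoulli with mean $1/(N\eta)$, the average of $N$ copies reaches $\eta m$ with probability asymptotic to $1/\eta$.

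## 6 Examples

### 6.1 A Pareto distribution

For $p_x=1\wedge x^{-a}$, Walter (2017, Section 4) found $\operatorname{var}[\widehat m]=m(m-1)^2/(2N-m)$. Take $a=1.25$, so that $m=5$ and $X$ has infinite variance. With $N=100$ the bounds on $\operatorname{var}[\widehat m]$ are as follows.

| Bound (2) | Bound (5) | Proposition 4 | Exact value |
|---|---|---|---|
| 52.0 | 1.25 | 0.66 | 0.41 |

### 6.2 An extremal family

Let $U$ be uniform on $(0,1)$, let $0<u<1$, and put $X=1\wedge(u/U)^2$. This likelihood has a flat top of prior mass $u$ and power-law wings. Its mean is $m=u(2-u)$. For $0<t\le-\log u$ we have $\mathrm E[(X-f(t))_+]=2u(1-ue^t)$, and this expectation vanishes for larger $t$. Formula (7) and a direct integration give
$$\sigma^2=\frac{4\{-\log u-2(1-u)+(1-u^2)/2\}}{(2-u)^2},\qquad H=-\frac{2(1-u+u\log u)}{2-u}-\log\{u(2-u)\}.$$

As $u\to0$, we have $\sigma^2=-\log u-3/2+o(1)$ and $H=-\log u-1-\log2+o(1)$. Hence $\sigma^2-H\to c_*$.

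As $u\to1$, we have $\sigma^2\sim\frac43(1-u)^3$ and $H\sim\frac23(1-u)^3$. Hence $\sigma^2/H\to2$. This one family therefore shows that both bounds in Corollary 4 are sharp.

## 7 Conclusion

The finite variance that Walter observed for heavy-tailed variables is part of a sharp hypercontractive inequality, which survives his random truncation. Together with the endpoint inequalities, it bounds the error of nested sampling at every $N$ in terms of the information of the problem.

Two limitations should be noted. Proposition 3 is proved only for integer $q$. For other $q>1$, Proposition 5 gives the same exponent $r(q)$, but we do not know whether the constant $c_*$ remains valid. Also, our bounds involve the true values of $H$ and $H_s$. Using them as confidence statements requires upper bounds on these quantities.

## Appendix

For real $q$ and $x>0$, put $\phi_q(x)=\int_1^xy^{q-1}dy$. This function is increasing, and equals $(x^q-1)/q$ when $q\ne0$.

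**Lemma 1 (Two-point inequality).** *Let $V\in[0,1]$ have mean $1/N$, and let $r=1+(q-1)/\gamma$. For $a\in(0,1]$ define*
$$D(a)=N\,\mathrm E[\phi_q(1-V+Va)]-\phi_r(a).$$
*If $q\ge1$ and $N\mathrm E[V^2]\le1/\gamma$, then $D\le0$. If $q\le1$ and $V\le1/\gamma$, then $D\ge0$. If $q=1$, then $D=0$.*

*Proof.* Since $D(1)=0$,
$$D(a)=\int_a^1\Big(y^{r-1}-\mathrm E\big[NV(1-V+Vy)^{q-1}\big]\Big)dy.$$
The variable $NV$ is a probability density, which settles the case $q=1$. The weighted arithmetic–geometric mean inequality gives $1-V+Vy\ge y^V$.

In the first case, Jensen's inequality under the density $NV$ gives, for $y\le1$,
$$\mathrm E\big[NV(1-V+Vy)^{q-1}\big]\ge\mathrm E\big[NVy^{(q-1)V}\big]\ge y^{(q-1)N\mathrm E[V^2]}\ge y^{r-1}.$$
In the second case, $1-V+Vy\ge y^{1/\gamma}$ and $q-1\le0$. The expectation is then at most $y^{r-1}$. ∎

**Proof of Proposition 1.** Norms increase with the exponent, so in (i) and (ii) we may take $r=1+(q-1)/\gamma$. We fix the scheme and argue for an arbitrary non-decreasing $f$. Assume first that $f$ takes its values in a compact subinterval of $(0,\infty)$. By continuity in $q$, we may also assume $q\ne0$ and $r\ne0$.

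*One step.* Define $b$ and $a$ by
$$b(t)^r=e^t\int_t^\infty f(s)^re^{-s}ds,\qquad a(t)=f(t)/b(t).$$
Then $b(t)=\|f(t+E)\|_r$. In particular $b(0)=\|X\|_r$, and $a(t)\in(0,1]$ because $f$ is non-decreasing.

The function $b$ is absolutely continuous, with $(b^r)'=b^r-f^r$ almost everywhere. Equivalently, $b'/b=-\phi_r(a)$. Integrating the derivative of $e^{-Ns}b(s)^q$ gives, for all $N>0$ and $t\ge0$,
$$b(t)^q=\int_t^\infty Ne^{-N(s-t)}b(s)^q\Big(1+\frac qN\phi_r(a(s))\Big)ds. \tag{8}$$
Put
$$B_n=V_nf(T_n)+(1-V_n)b(T_n)=b(T_n)\big(1-V_n+V_na(T_n)\big).$$
Let $D_n$ be the function of Lemma 1 for $N_n$ and the conditional law of $V_n$ given $\mathcal F_{n-1}$. Conditional independence of $T_n$ and $V_n$, together with (8), gives
$$\frac{\mathrm E[B_n^q\mid\mathcal F_{n-1}]-b(T_{n-1})^q}{q}=\int_{T_{n-1}}^\infty e^{-N_n(s-T_{n-1})}b(s)^qD_n(a(s))\,ds.$$
The map $x\mapsto x^q/q$ is increasing. By Lemma 1, $\mathrm E[B_n^q\mid\mathcal F_{n-1}]^{1/q}$ is therefore at most $b(T_{n-1})$ in case (i), and at least $b(T_{n-1})$ in case (ii).

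*Iteration.* Let $A_n=\sum_{i\le n}P_{i-1}V_iX_i$ and $Y_n=A_n+P_nb(T_n)$. Then
$$Y_n=A_{n-1}+P_{n-1}B_n,\qquad Y_{n-1}=A_{n-1}+P_{n-1}b(T_{n-1}).$$
In case (i), the conditional Minkowski inequality gives $\mathrm E[Y_n^q\mid\mathcal F_{n-1}]^{1/q}\le Y_{n-1}$. Hence $\|Y_n\|_q\le\|Y_{n-1}\|_q$.

For $q\le1$, Minkowski's inequality is reversed on positive variables. In case (ii) we thus get $\|Y_n\|_q\ge\|Y_{n-1}\|_q$. For $q=r=1$, equality holds for every scheme.

Now $Y_0=\|X\|_r$ and $Y_n\to Y$ almost surely. All these variables lie in one compact subinterval of $(0,\infty)$. Bounded convergence gives (i), (ii) and unbiasedness for such $f$.

*General $f$.* Apply the above to $(f\wedge L)+\varepsilon$ and let $L\to\infty$. By monotone convergence, the conclusions hold for the pair $(X+\varepsilon,Y+\varepsilon)$. This proves $\mathrm E[Y]=m$. In case (i) it gives $\|Y\|_q\le\|X\|_r+\varepsilon$.

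In case (ii) it gives $\|Y+\varepsilon\|_q\ge\|X\|_r$. The left side decreases to $\|Y\|_q$ as $\varepsilon\downarrow0$. Monotone convergence applies here because $\phi_q(Y+1)\le Y$ and $Y$ is integrable.

*Necessity.* Now let $q$ and $r$ be arbitrary. Take $f=a\in(0,1)$ on $[0,t]$ and $f=1$ afterwards. Then $Y=a+(1-a)\prod_{T_n\le t}(1-V_n)$. As $t\to0$, the interval $[0,t]$ contains exactly one point with probability $Nt+O(t^2)$, and more than one with probability $O(t^2)$. Since $\phi_q(\|Y\|_q)=\mathrm E[\phi_q(Y)]$ and $\phi_q'(1)=1$, we obtain
$$\|Y\|_q-\|X\|_r=t\,\big\{N\mathrm E[\phi_q(1-V+Va)]-\phi_r(a)\big\}+O(t^2).$$
As $a\uparrow1$, the expression in braces equals
$$\frac12\Big(\frac{q-1}\gamma-(r-1)\Big)(1-a)^2+O\big((1-a)^3\big).$$
Choosing $a$ close to $1$ and then $t$ small proves (iii). ∎

**Proof of Corollary 1.** Suppose first that $X$ is bounded away from $0$ and $\infty$. The two sides of
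$$\log\|Y\|_{1+\gamma\varepsilon}\le\log\|X\|_{1+\varepsilon}$$
agree at $\varepsilon=0$. Their right derivatives there are $\gamma\,\mathrm E[(Y/m)\log(Y/m)]$ and $H$, which gives the first inequality.

If only $H<\infty$, apply this to $(f\wedge k)+1/k$ and let $k\to\infty$. Use dominated convergence for $H$ and Fatou's lemma for $Y$. The second inequality is Pinsker's inequality for the probability density $Y/m$. ∎

**Proof of Corollary 2.** (i) Take $r=1+x/(2H_s)\le s$ and $q=1+\gamma(r-1)$. Then $\|X\|_r\le me^{(r-1)H_s}=me^{x/2}$. By Markov's inequality and Proposition 1, the probability is at most $e^{-qx/2}\le e^{-\gamma x^2/(4H_s)}$.

(ii) For $v>0$ take
$$r=\frac{N-1}{N+v}\in(0,1),\qquad q=1-N(1-r)=-\frac{(N-1)v}{N+v}<0.$$
Proposition 1(ii) gives $\mathrm E[\widehat m^q]\le\|X\|_r^q$. Hence $\mathrm P[\widehat m\le\|X\|_re^{\ell/q}]\le e^{-\ell}$. Since $H_r\le H$,
$$\log\frac{\|X\|_r}m+\frac\ell q\ge-\frac{(1+v)H+\ell(1+N/v)}{N-1}.$$
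Choose $v=\sqrt{N\ell/H}$. ∎

**Proof of Proposition 2.** Let $a=1+3/\gamma$, and assume $\mathrm E_a[\tau]<\infty$. A draw at threshold $x$ has the form $(x\vee1)e^\xi$, where the successive $\xi$ are independent exponential variables with rate $a$.

Let $Q$ and $Q'$ be the laws of $Z$ under the parameters $a$ and $a'$. Wald's identity for the log-likelihood ratio and the data processing inequality give
$$\int(\sqrt{dQ}-\sqrt{dQ'})^2\le\mathrm{KL}(Q\,\|\,Q')\le\mathrm E_a[\tau]\Big(\frac{a'}a-1-\log\frac{a'}a\Big).$$
Write $m(a)=a/(a-1)$ and $v(a)$ for the mean and variance of $Z$. Put
$$\Delta=m(a')-m(a)=\int(z-m(a))\,d(Q'-Q).$$
The Cauchy–Schwarz inequality and $(\sqrt{dQ}+\sqrt{dQ'})^2\le2(dQ+dQ')$ yield
$$\Delta^2\le2\big(v(a)+v(a')+\Delta^2\big)\,\mathrm E_a[\tau]\Big(\frac{a'}a-1-\log\frac{a'}a\Big). \tag{9}$$

Let $r=1+1/\gamma$. Since $X\ge1$, under the parameter $a'$ we have $\|X\|_r\le\mathrm E[X^r]=a'/(a'-r)$. Thus $v(a')\le\{a'/(a'-r)\}^2-m(a')^2$. This bound is continuous in $a'$ and equals $\frac54m(a)^2$ at $a'=a$.

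Divide (9) by $(a'/a-1)^2$ and let $a'\to a$. Since $a|m'(a)|=m(a)\gamma/3$, we get $\gamma^2/9\le\frac52\mathrm E_a[\tau]$. ∎

The next lemma iterates a use of Hölder's inequality that is classical for Opial-type inequalities (see Beesack and Das 1968). For $\delta,\rho\in(0,1)$, write
$$d(\delta\|\rho)=\delta\log\frac\delta\rho+(1-\delta)\log\frac{1-\delta}{1-\rho}.$$

**Lemma 2.** *Let $q\ge2$ be an integer and $0<\delta_1\le\dots\le\delta_{q-1}<\delta_q=1$. Put $s_k=\delta_1+\dots+\delta_k$, $r=q/s_q$ and $\rho_k=rs_k/k$. Then for every measurable function $x\mapsto p_x\ge0$,*
$$q!\int_{0<x_1<\dots<x_q}\prod_{k=1}^qp_{x_k}^{\delta_k}\,dx_1\cdots dx_q\le\exp\Big(\sum_{k=1}^{q-1}d(\delta_k\|\rho_k)\Big)\Big(\int_0^\infty rx^{r-1}p_x\,dx\Big)^{s_q}.$$

*Proof.* The ordering of the $\delta_k$ ensures that $\rho_k<1$ for $k<q$. Let $G(x)=\int_0^xry^{r-1}p_y\,dy$, and assume $G(\infty)<\infty$. Define
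$$I_0=1,\qquad I_k(x)=k\int_0^xp_y^{\delta_k}I_{k-1}(y)\,dy.$$
The left side of the lemma is $I_q(\infty)$. With $s_0=0$ and $K_k=\exp\sum_{i\le k}d(\delta_i\|\rho_i)$, we claim that
$$I_k(x)\le K_k\,x^{k-rs_k}G(x)^{s_k},\qquad0\le k<q. \tag{10}$$

This is clear for $k=0$. Assume it for $k-1$ and write $\delta=\delta_k$. Substituting $p_y=G'(y)/(ry^{r-1})$ gives
$$I_k(x)\le kK_{k-1}r^{-\delta}\int_0^x\big(G'(y)\,G(y)^{s_{k-1}/\delta}\big)^\delta\,y^{k-rs_k-(1-\delta)}\,dy. \tag{11}$$
For $k<q$, Hölder's inequality with exponents $1/\delta$ and $1/(1-\delta)$ bounds this integral by
$$\Big(\frac\delta{s_k}\Big)^\delta G(x)^{s_k}\Big(\frac{1-\delta}{k-rs_k}\Big)^{1-\delta}x^{k-rs_k}.$$
Since $rs_k=k\rho_k$, the constant is multiplied by $e^{d(\delta\|\rho_k)}$. This proves (10).

For $k=q$ we have $\delta=1$, and the power of $y$ in (11) is zero. Hence
$$I_q(\infty)\le\frac{qK_{q-1}}{rs_q}G(\infty)^{s_q}=K_{q-1}G(\infty)^{s_q}.\qquad∎$$

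**Proof of Propositions 3 and 4.** Consider a homogeneous scheme and an integer $q\ge2$. For $x_1<\dots<x_q$, the factor $\widehat p_{x_1}$ appears $q$ times in $\prod_k\widehat p_{x_k}$. For $k\ge2$, the factor $\widehat p_{x_{k-1},x_k}$ appears $q-k+1$ times. Equations (3) and (4) then give the known moment formula
$$\mathrm E[Y^q]=q!\int_{0<x_1<\dots<x_q}\prod_{k=1}^qp_{x_k}^{\delta_k}\,dx_1\cdots dx_q,\qquad\delta_k=\kappa(q-k+1)-\kappa(q-k).$$
In the notation of Lemma 2, $s_q=\kappa(q)$ and $r=r(q)$. The last factor in that lemma is $\|X\|_{r(q)}^q$.

*Second moment.* For $q=2$, put $\delta=\delta_1=1-1/\gamma$. Then $r=2/(1+\delta)$ and $\rho_1=2\delta/(1+\delta)$. The constant in Lemma 2 is
$$e^{d(\delta\|\rho_1)}=(1+\delta)2^{-\delta}=\Big(1-\frac1{2\gamma}\Big)2^{1/\gamma}.$$

For the function $g(x)=x^{-r/2}\mathbf 1_{x<1}$, both sides of Lemma 2 equal $2(1+\delta)$. For $u>0$, the function $1\wedge ug$ is a survival function, and $u^{-1}(1\wedge ug)\uparrow g$ as $u\downarrow0$. Both sides of the lemma are homogeneous of degree $1+\delta$ in $p$. By monotone convergence, their ratio for $p=1\wedge ug$ tends to one. This proves Proposition 4.

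*Higher moments of $\widehat m$.* Here $\delta_k=\theta^{q-k}$ and $s_k=\delta_k\kappa(k)$, so
$$\rho_k=\delta_k\,\frac{\kappa(k)/k}{\kappa(q)/q}.$$
Let $\alpha=-\log\theta$. The ratio $\kappa(k)/k$ decreases in $k$, whereas $\theta^{-k/2}\kappa(k)/k=2N\sinh(\alpha k/2)/k$ increases. Therefore $\delta_k\le\rho_k\le\sqrt{\delta_k}$.

Fix $k<q$ and put $w=\sqrt{\delta_k}$. Since $d(\delta\|\rho)$ increases in $\rho$ for $\rho\ge\delta$,
$$d(\delta_k\|\rho_k)\le d(w^2\|w)=w^2\log w+(1-w^2)\log(1+w).$$
Jensen's inequality for the convex function $z\log z$ on $[w,1]$ gives
$$-w^2\log w-\frac{1-w^2}2=2\int_w^1z\log z\,dz\ge(1-w^2)\log\frac{1+w}2.$$
Combining the last two displays yields $d(\delta_k\|\rho_k)\le c_*(1-\delta_k)$.

Finally, $\sum_k(1-\delta_k)=q-\kappa(q)$ and $\|X\|_{r(q)}^q=m^qe^{(q-\kappa(q))H_{r(q)}}$. Lemma 2 now gives the inequality of Proposition 3.

For optimality take $q=2$, so that $q-\kappa(q)=1/N$. By Proposition 4, any admissible constant is at least $\log2+N\log(1-1/(2N))$. This tends to $c_*$ as $N\to\infty$. ∎

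**Proof of Corollary 3.** Let $x>0$, $y=Nx/h$ and $q=\lceil y\rceil$. Bernoulli's inequality $\theta^{-q}\ge1+q/(N-1)$ gives $\kappa(q)\ge Nq/(N-1+q)$. Hence
$$r(q)\le1+\frac{q-1}N\le1+\frac xh\le s.$$
Also
$$q-\kappa(q)=\sum_{j=0}^{q-1}(1-\theta^j)\le\frac{q(q-1)}{2N}.$$
Apply Markov's inequality with Proposition 3, or with unbiasedness if $q=1$:
$$\log\mathrm P[\widehat m\ge me^x]\le\frac h{2N}\big\{q(q-1)-2qy\big\}=\frac h{2N}\big\{(q-y)^2-q-y^2\big\}\le-\frac{hy^2}{2N}.$$
The last step uses $(q-y)^2<1\le q$. ∎

**Proof of Corollary 4.** By (6), $\sigma^2\le N\operatorname{var}[\widehat m]/m^2$ for every $N$. Inequality (5) and Proposition 3 therefore give
$$\sigma^2\le N\big(e^{2H_{1+1/N}/(N+1)}-1\big),\qquad\sigma^2\le N\big(e^{(H_{r(2)}+c_*)/N}-1\big).$$
For bounded $X$, let $N\to\infty$. For general $X$, apply the result to $X\wedge L$ and let $L\to\infty$. The mean, the information and the double integral in (7) all converge to their values for $X$. Sharpness is shown in Section 6.2. ∎

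**Proof of Proposition 5.** By monotone convergence we may assume that $X$ is bounded when proving the two inequalities. Write $\kappa=\kappa(q)$.

*Lower bound.* Since $\widehat p_x$ is non-increasing in $x$,
$$Y^q=q\int_0^\infty\widehat p_x\Big(\int_0^x\widehat p_y\,dy\Big)^{q-1}dx\ge\int_0^\infty qx^{q-1}\widehat p_x^{\,q}\,dx.$$
Take expectations and use (4).

*Upper bound.* We integrate from the other end, as in Salminen and Vostrikova (2018, Theorem 2.3):
$$Y^q=q\int_0^\infty\widehat p_x^{\,q}\Big(\int_x^\infty\widehat p_{x,y}\,dy\Big)^{q-1}dx.$$
Let $s=\max(1,q-1)<q$ and $\lambda=\kappa(s)/s>\kappa/q$. Independence, monotonicity of norms and Minkowski's integral inequality in $L^s$ give
$$\mathrm E[Y^q]\le q\int_{\{p_x>0\}}p_x^\kappa\Big(\int_x^\infty(p_y/p_x)^\lambda dy\Big)^{q-1}dx.$$

For $k\ge0$, let $l_k$ be the length of the interval $J_k=\{x\ge0:e^{-k-1}<p_x\le e^{-k}\}$. Put $L_k=\sum_{j\ge0}e^{-\lambda j}l_{k+j}\ge l_k$. For $x\in J_k$ the inner integral is at most $e^\lambda L_k$. Hence
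$$\mathrm E[Y^q]\le qe^{\lambda(q-1)}\sum_ke^{-\kappa k}L_k^q\le\frac{qe^{\lambda(q-1)}}{(1-e^{-(\lambda-\kappa/q)})^q}\sum_ke^{-\kappa k}l_k^q,$$
where the second step is Minkowski's inequality in $\ell^q$. Since $\int_{J_k}qx^{q-1}dx\ge l_k^q$, we have
$$e^{-\kappa k}l_k^q\le e^\kappa\int_{J_k}qx^{q-1}p_x^\kappa\,dx.$$
Summing over $k$ proves the upper bound.

*The exponent.* Let $r=r(q)$. Markov's inequality $x^rp_x\le\mathrm E[X^r]$ and $\kappa\ge1$ give
$$\int_0^\infty qx^{q-1}p_x^\kappa\,dx=\kappa\int_0^\infty(x^rp_x)^{\kappa-1}rx^{r-1}p_x\,dx\le\kappa\|X\|_r^q.$$
Conversely, the integral diverges for the Pareto law with parameter $r(q)>1$. This law has all moments of order less than $r(q)$. ∎

**Proof of Proposition 6.** Let $M_t=\#\{n\ge1:T_n\le t\}$ and $W_t=e^t\theta^{M_t}$, so that $\mathrm E[W_t^q]=e^{(q-\kappa(q))t}$. Let $\nu$ be the image of the probability measure $p_x\,dx/m$ under $x\mapsto-\log p_x$. By (3),
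$$\widehat m/m=\int W_t\,\nu(dt).$$

*A single time.* Let $\Pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$ and $\Pi_\lambda^*=\max_j\Pi_\lambda(j)$. For $s>0$ and every integer $k\ge0$,
$$e^s\theta^k\,\mathrm P[M_s\le k]=\sum_{j=0}^k\theta^{j}\,\Pi_{(N-1)s}(k-j). \tag{12}$$
For $0<y\le e^s$, take the largest $k$ with $e^s\theta^k\ge y$. Then (12) gives
$$y\,\mathrm P[W_s\ge y]\le N\,\Pi^*_{(N-1)s}. \tag{13}$$
For $y>e^s$ this inequality is trivial.

Fourier inversion and the inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ give
$$\Pi_\lambda^*\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\lambda(1-\cos u)}du\le\sqrt{\frac\pi{8\lambda}}.$$
By Stirling's formula, $\Pi_\lambda(j)\sim(2\pi\lambda)^{-1/2}$ when $\lambda\to\infty$ with $j-\lambda$ bounded. In particular, $\Pi_\lambda^*\sim(2\pi\lambda)^{-1/2}$.

*Splitting at time $s$.* Write $\widehat m/m=Z_1+W_sZ_2$, where
$$Z_1=\int_{[0,s]}W_t\,\nu(dt),\qquad Z_2=\int_{(s,\infty)}\frac{W_t}{W_s}\,\nu(dt).$$
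For $q\ge1$, Minkowski's inequality gives $\mathrm E[Z_1^q]\le e^{(q-\kappa(q))s}$. The variable $Z_2$ is independent of $W_s$ and has mean at most one. Applying (13) conditionally on $Z_2$, we get for $0<\varepsilon<1$
$$\mathrm P[\widehat m\ge\eta m]\le\frac{e^{(q-\kappa(q))s}}{(\varepsilon\eta)^q}+\frac{N\,\Pi^*_{(N-1)s}}{(1-\varepsilon)\eta}. \tag{14}$$

*Uniform bound.* Take $q=2$, $\varepsilon=1/2$ and $s=(N/2)\log\eta$. We have $N/(N-1)\le2$ and $(\log\eta)/\eta\le1/e$. The right side of (14) is therefore at most
$$\frac4{\eta^{3/2}}+\frac{\sqrt{2\pi}}{\eta\sqrt{\log\eta}}\le\frac{4e^{-1/2}+\sqrt{2\pi}}{\eta\sqrt{\log\eta}}\le\frac5{\eta\sqrt{\log\eta}}.$$

*Asymptotic upper bound.* Note that $\mu=1-\kappa'(1)\in(0,1)$. Fix $\varepsilon\in(0,1)$ and take $s=(1-\varepsilon)\mu^{-1}\log\eta$. Choose $q>1$ so close to $1$ that
$$(1-\varepsilon)(q-\kappa(q))<\mu(q-1).$$
The first term of (14) is then $O(\eta^{-1-\zeta})$ for some $\zeta>0$. The second is asymptotic to $(1-\varepsilon)^{-3/2}c_N/(\eta\sqrt{\log\eta})$. Neither term depends on $X$. Letting $\eta\to\infty$ and then $\varepsilon\to0$ gives the upper bound.

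*Asymptotic lower bound.* Let
$$k=\lfloor(N-1)\mu^{-1}\log\eta\rfloor,\qquad s=\log\eta-k\log\theta.$$
Then $e^s\theta^k=\eta$, and
$$(N-1)s=(N-1)\log\eta+(1-\mu)k\in[k,k+1).$$
Take $X$ to be Bernoulli with mean $e^{-s}$, so that $\widehat m/m=W_s$. By (12), Stirling's formula and Fatou's lemma,
$$\eta\,\mathrm P[\widehat m\ge\eta m]\ge(1+o(1))\frac{N}{\sqrt{2\pi k}}=(1+o(1))\frac{c_N}{\sqrt{\log\eta}}.\qquad∎$$
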